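# Separability Determines the Complexity of Data Recovery from Convolutional Features

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn how much protection poorly separated representations can give, we study the worst-case complexity of inverting a convolutional feature extractor as a function of its separability $\delta$, the least ratio of output distance to input distance. On images with $d$ coordinates, every 1-Lipschitz convolutional network can be inverted to accuracy $\epsilon$ in time $2^{O(1/\delta^2)}d\log(2/\epsilon)$. Conversely, 3SAT with $s$ clauses reduces to inverting one fixed two-layer ReLU network at separability $\Omega(1/\sqrt s)$. The exponent 2 is therefore optimal, unless 3SAT can be solved in randomized time $2^{O(s^{1-\alpha})}$ for some $\alpha>0$. On grids of dimension $k\ge2$ the optimal exponent is $2(k-1)$.

## 1 Introduction

In split inference, a device runs a few convolutional layers on a private image and sends the result to a server. A server that can invert these layers learns the image. Li, Huang, Peng, Song and Li [LHP+20] proposed that the difficulty of this attack is governed by the *separability* of the representations, and designed the MixCon loss to reduce it. They supported the proposal with experiments on convolutional networks and with a proof that two-layer ReLU networks are hard to invert approximately.

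Their theorem leaves the proposal open in two respects. It has no separability parameter. Its networks are also wired according to an arbitrary formula, whereas a convolutional neuron sees only nearby pixels.

This suggests two questions. Is a well-separated convolutional extractor always easy to invert, whatever its weights? If so, how fast can the cost of inversion grow as the separability falls? We answer both. Our contributions are:

- We give a deterministic inversion algorithm that takes linear time at every fixed separability and accuracy. It tolerates noise, and it needs no random weights, smoothness, monotonicity or initial guess.
- We give a reduction from 3SAT showing that the exponent in its dependence on separability is optimal, under a weak form of the Exponential Time Hypothesis (ETH). The reduction loses only a constant factor in the number of clauses.
- We obtain the same pair of bounds for matching a representation to accuracy $\epsilon$, with no separability assumption. In particular, the constant-error function value problem shown hard in [LHP+20] takes linear time for convolutional extractors.

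Section 2 sets up the problem, Section 3 presents the results and their ideas, and Section 4 discusses their scope. Related work and all proofs are in the Appendix.

## 2 Preliminary

**Feature extractors.** An input has $c$ channels at each pixel of the grid $[N]^k$, so it lies in $\mathcal X=[-1,1]^d$ with $d=cN^k$. Images have $k=2$ and videos have $k=3$. An extractor $h=(h_p)_{p\in[N]^k}$ is *local* if each vector $h_p(x)$ depends only on the pixels within $\ell_\infty$-distance $r$ of $p$. Some $h_p$ may be empty, so strides and pooling are covered. We treat $k,c,r$ as constants, and $\|\cdot\|$ is the Euclidean norm.

**Threat model.** As in [LHP+20], the attacker knows $h$ and sees $z=h(u)$ for a private input $u$. In the upper bounds, a real arithmetic operation, a square root, or an evaluation of one $h_p$ costs one step.

**Problem formulation.** We use the two goals of [LHP+20], normalizing both by $\sqrt d$. A point $\hat x\in\mathcal X$ is an *$\epsilon$-approximate solution* if $\|\hat x-u\|\le\epsilon\sqrt d$. It is an *$\epsilon$-approximation of value* if $\|h(\hat x)-z\|\le\epsilon\sqrt d$.

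## 3 Separability and the Cost of Inversion

In [LHP+20], separability is the least distance between the representations of two data points. Rescaling the last layer changes that number and leaves the preimage problem unchanged. We therefore scale $h$ to be 1-Lipschitz, use relative distances, and compare $u$ with every input that the attacker might consider.

**Definition 3.1 (Separability).** For a 1-Lipschitz extractor $h$, let
$$\delta_h(u):=\inf_{x\in\mathcal X\setminus\{u\}}\frac{\|h(x)-h(u)\|}{\|x-u\|}.$$
We call $h$ *$\delta$-separating* if $\delta_h(u)\ge\delta$ for every $u$.

### 3.1 Large separability makes recovery easy

**Theorem 3.2 (Informal).** Let $k\ge2$ and let $h$ be local. If $\delta_h(u)\ge\delta$, an $\epsilon$-approximate solution can be found in time $2^{O(\delta^{-2(k-1)})}d\log(2/\epsilon)$. For any separability, an $\epsilon$-approximation of value can be found in time $2^{O(\epsilon^{-2(k-1)})}d$.

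The algorithm freezes its current guess on walls spaced about $1/\delta^2$ apart and searches each enclosed tile separately. For some placement, the walls carry only a small multiple of $\delta^2$ of the squared error. Separability then forces the residual to halve. Inside a tile we use a nested dissection in which large separators are quantized coarsely and small ones finely. This avoids a factor $\log(1/\delta)$ in the exponent.

### 3.2 Small separability can make recovery hard

**Theorem 3.3 (Informal).** For each $k\ge2$ there is one fixed two-layer convolutional ReLU network such that 3SAT with $s$ clauses reduces, in randomized polynomial time, to inverting it with constant error at inputs whose separability $\delta$ satisfies $\delta^{-2(k-1)}=O(s)$. If biases may depend on position, the network can be taken to be $\delta$-separating on all of $\mathcal X$.

The length $1/\delta^2$ has a simple source. Suppose a bit is copied along a wire of $N$ pixels and the network reports only the places where copying fails. Then $N$ pixels can change while $O(1)$ outputs do, which gives separability about $N^{-1/2}$. The difficulty is to embed a formula using $\Theta(N^{k-1})$ such wires so that no pair of inputs does worse. Our network hides a window exactly when the window obeys a local rule. We choose the rules so that, of any two distant inputs, at least one breaks many rules at places where the two differ.

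Theorem 3.3 is unconditional. To turn it into a lower bound we need much less than ETH. See [MIT26] for hypotheses of the following strength as replacements for ETH.

**Hypothesis 3.4 (Weak randomized ETH).** For every $\alpha>0$, no randomized algorithm decides 3SAT with $s$ clauses in time $2^{O(s^{1-\alpha})}$.

**Corollary 3.5 (Informal).** Under Hypothesis 3.4, the exponent $2(k-1)$ cannot be lowered in either part of Theorem 3.2, even if any polynomial dependence on $d$ is allowed.

## 4 Discussion and Conclusion

For convolutional extractors, separability does control the cost of data recovery, as [LHP+20] proposed. With a fixed architecture on images, forcing an attacker to spend $2^\lambda$ steps per pixel requires $\delta=O(\lambda^{-1/2})$. At that separability, recovery can be as hard as 3SAT with $\Theta(\lambda)$ clauses. For one-dimensional signals the cost is only polynomial in $1/\delta$ (Theorem B.1).

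These are worst-case statements. The hard network has a very large constant number of channels, and we do not claim that training produces such networks. An extractor that discards information may have separability zero, in which case only our bound on approximation of value applies. It remains open whether the lower bound holds for a network that both shares its biases and is $\delta$-separating on all of $\mathcal X$.

## Appendix

**Roadmap of Appendix.** Section A reviews earlier work. Section B proves the upper bounds, and Section C proves the lower bounds.

## A Related Work

### A.1 Hardness of inversion

Exact inversion of ReLU networks is NP-hard [LJDD19]. The closest result to ours is the hardness of constant-error inversion for Lipschitz two-layer networks [LHP+20]. Fine-grained bounds in terms of the input dimension appear in [KH23]. None of these results concerns convolutional wiring or guarantees any separability.

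### A.2 Provable inversion

Known recovery guarantees assume random expansive weights [HV18, LJDD19] or a restricted isometry property of the filters [GZL+17]. Inverse Lipschitz constants of ReLU networks are studied in [PKL+20]. Local nonlinear equations have been analyzed under strict monotonicity [Sun13], and graph-structured programs under second-order conditions near a solution [SAZ21]. We assume only the inequality in Definition 3.1.

### A.3 Shifting and probabilistically checkable proofs

Our algorithm applies the shifting technique [HM85, Bak94] and a shifted dissection [Aro98] to the error of the current iterate. Varying the precision to remove a logarithm from the exponent has a precedent in [KNW20]. Lower bounds for shifting begin with [Mar07]. The tight bounds in [KNW20, CKO26] start from gap versions of SAT, and constant-query PCPs lose a logarithmic factor [GJ26].

We start from exact 3SAT, because a grid has room for checks that read $s^{\Omega(1)}$ symbols. Linear-length PCPs with such checks, built from tensor powers of algebraic geometry codes, are due to [BKK+16]. Lemma C.7 is a variant with the unique proofs and large distance that we need. It uses tensor testing [BS06, Vid11], multiplication codes [Mei13], and encoded instructions in the spirit of [Spi96, GPS21]. To our knowledge, the step from such proofs to a separating network (Sections C.4 and C.5) is new.

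## B An algorithm for neural network inversion

### B.1 Preliminaries

Assume $r\ge1$ and group the pixels into *cells* of side $2r$. Index the cells by $\mathbb Z^k$, with those outside the input being empty. Each cell has $O(1)$ coordinates. For each output $h_p$, fix a $2\times\dots\times2$ block of cells containing all the pixels it reads.

Let $\ell=2^J$ with $J\ge1$, and fix a shift $a\in\{0,\dots,\ell-1\}$. The *level* $\lambda(q)$ of a cell $q$ is the largest $j\le J$ such that $2^j$ divides some $q_i+a$. For a uniformly random shift,
$$\Pr[\lambda(q)\ge j]\le k2^{-j}.\tag{1}$$

For $j<J$, the cells of level at most $j$ form pairwise non-touching cubes of side $2^{j+1}-1$, called *$j$-cubes*. The cells of level exactly $j$ in a $j$-cube form its *cross*, which has $O(2^{j(k-1)})$ cells. For $j\ge1$, removing the cross leaves $2^k$ cubes of level $j-1$. We call the $(J-1)$-cubes *tiles* and the cells of level $J$ *frozen*.

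The block of an output contains exactly one cell of level 0, and we assign the output to that cell. The output then depends only on frozen cells and on the crosses of the cubes containing that cell.

Write $\mathcal T_k(\eta)=2^{O(\eta^{-2(k-1)})}$ for $k\ge2$, and $\mathcal T_1(\eta)=(2/\eta)^{O(1)}$.

### B.2 Our results

**Theorem B.1 (Formal statement of Theorem 3.2).** Let $h$ be local and 1-Lipschitz. Given any $z$ and $\delta,\epsilon\in(0,1]$, one can do the following deterministically.

(a) In time $\mathcal T_k(\delta)\,d\log(2/\epsilon)$, find $\hat x\in\mathcal X$ such that every $u$ with $\delta_h(u)\ge\delta$ satisfies
$$\|\hat x-u\|\le\epsilon\sqrt d+\frac4\delta\|h(u)-z\|.$$

(b) In time $\mathcal T_k(\epsilon)\,d$, find $\hat x\in\mathcal X$ with
$$\|h(\hat x)-z\|\le(1+\epsilon)\min_{u\in\mathcal X}\|h(u)-z\|+\epsilon\sqrt d.$$

Both parts rest on one step.

**Lemma B.2 (One sweep).** Given $z$, $x\in\mathcal X$ and $\eta\in(0,1]$, one can find in time $\mathcal T_k(\eta)\,d$ a point $x^+\in\mathcal X$ such that, for every $u\in\mathcal X$,
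$$\|h(x^+)-z\|\le\|h(u)-z\|+2\eta\|u-x\|+\eta\|h(x)-z\|.$$

*Proof.* Let $\ell=2^J$ be the least power of two with $\ell\ge2k/\eta^2$, and put $\eta_j=2^{j-J}$. Fix a shift. Let $\rho=\|h(x)-z\|$, and let $\rho_T$ be the norm of the part of $h(x)-z$ assigned to the tile $T$. Then $\sum_T\rho_T^2=\rho^2$.

*Candidates.* Let $S$ be a cross of level $j$ in $T$, with $b\ge1$ coordinates. Let $\mathcal N_S$ consist of $0$ and, for each radius
$$R=2^{-i}\rho_T/\eta,\qquad i=0,1,\dots,\lfloor\log_2(\ell^k/\eta^2)\rfloor,$$
the points of the lattice $\frac{\eta_jR}{2\sqrt b}\mathbb Z^b$ of norm at most $R$. Every $v\in\mathbb R^b$ with $\|v\|\le\rho_T/\eta$ has an approximation $\tilde v\in\mathcal N_S$ with
$$\|\tilde v-v\|\le\eta_j\|v\|+\eta\rho_T/\ell^k.\tag{2}$$
Indeed, take $\tilde v=0$ if $\|v\|\le\eta\rho_T/\ell^k$. Otherwise choose $R$ with $R/2<\|v\|\le R$ and round each coordinate toward zero. In both cases each coordinate of $\tilde v$ lies between $0$ and that of $v$.

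A *candidate* is a point of $\mathcal X$ obtained from $x$ by adding an element of $\mathcal N_S$ on each cross $S$. We let $x^+$ minimize the residual over all shifts and all candidates.

*Running time.* By comparing volumes, each radius contributes at most $(13/\eta_j)^b$ points. There are $O(J)$ radii. Hence
$$\log|\mathcal N_S|=O\big(2^{j(k-1)}(J-j)+\log(2J)\big).$$
The squared residual is a sum over tiles, which can be minimized separately. Within a cube, enumerate the choices on its cross. For each choice the $2^k$ subcubes are independent, and we solve them recursively. For $k\ge2$, the logarithm of the time per tile is
$$O\Big(\sum_{j<J}\big(2^{j(k-1)}(J-j)+\log(2J)\big)\Big)=O(\ell^{k-1}).$$
For $k=1$, each cross is one cell with $\ell^{O(1)}$ choices, and dynamic programming along the tile takes time $\ell^{O(1)}$. There are $\ell$ shifts and $O(d)$ relevant tiles, which gives the stated time.

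*Accuracy.* Fix $u$ and put $e=u-x$. By (1),
$$\mathbb E\,\eta_{\lambda(q)}^2\le\sum_{j=0}^Jk2^{-j}4^{j-J}\le2k/\ell\le\eta^2.$$
So some shift satisfies $\sum_q\eta_{\lambda(q)}^2\|e_q\|^2\le\eta^2\|e\|^2$. Fix this shift.

Call a tile *good* if $\|e_T\|\le\rho_T/\eta$, and *bad* otherwise. Let $x'$ equal $x+\tilde e_S$ on each cross $S$ of a good tile, and $x$ elsewhere. It lies coordinatewise between $x$ and $u$, so it is a candidate. Let $u'$ equal $u$ on bad tiles and $x'$ elsewhere. By (2), the equality $\eta_J=1$ and the triangle inequality,
$$\|u'-u\|\le\eta\|e\|+\eta\rho.\tag{3}$$
Therefore
$$\begin{aligned}
\|h(x')-z\|&\le\Big(\|h(u')-z\|^2+\sum_{T\text{ bad}}\rho_T^2\Big)^{1/2}\\
&\le\|h(u')-z\|+\eta\|e\|\\
&\le\|h(u)-z\|+2\eta\|e\|+\eta\rho.
\end{aligned}$$
The first step holds because $h(x')$ agrees with $h(u')$ on the outputs of good tiles and with $h(x)$ on those of bad tiles. The second step uses $\rho_T<\eta\|e_T\|$ on bad tiles. The last step uses (3) and the Lipschitz property. ∎

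*Proof of Theorem B.1.* Put $\nu=\|h(u)-z\|$. Starting from $x_0=0$, let $x_{i+1}=x_i^+$ and $\rho_i=\|h(x_i)-z\|$. Note that $\rho_0\le\nu+\sqrt d$.

For (b), one sweep with $\eta=\epsilon/3$ gives $\rho_1\le(1+\eta)\nu+3\eta\sqrt d$ for every $u$.

For (a), take $\eta=\delta/6$. Separability gives $\delta\|x_i-u\|\le\rho_i+\nu$, so
$$\rho_{i+1}\le\nu+\tfrac13(\rho_i+\nu)+\tfrac16\rho_i=\tfrac12\rho_i+\tfrac43\nu.$$
By induction $\rho_i\le\frac83\nu+2^{-i}\sqrt d$. Thus $\|x_i-u\|\le(4\nu+2^{-i}\sqrt d)/\delta$, and $\lceil\log_2(1/(\epsilon\delta))\rceil$ sweeps suffice. ∎

## C Hardness of convolutional network inversion

### C.1 Preliminaries

We write $\Delta$ for relative Hamming distance, with $\Delta(X,\emptyset)=1$. Lines and planes in $[m]^t$ are always axis-parallel, and planes are two-dimensional. The letter $B$ denotes a plane, $X_B$ is the restriction of $X$ to it, and $\mathbb E_B$ averages over all planes. For a linear code $D$ of length $m$, the code $D^{\otimes t}$ consists of the arrays on $[m]^t$ all of whose lines lie in $D$.

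**Theorem C.1 ([Vid11, Theorem 3.2], applied in dimensions $t,t-1,\dots,3$).** For each $t\ge3$ there is a constant $A_0$ with the following property. For every linear code $D$ of relative distance at least $1/2$, over any finite field, and every array $X$,
$$\Delta(X,D^{\otimes t})\le A_0\,\mathbb E_B\,\Delta(X_B,D^{\otimes2}).$$

**Theorem C.2 ([GS96, SAK+01]).** For every $\xi\in(0,1)$ there are a finite field $\mathbb F$ of characteristic two and a geometric progression of lengths $m$ for which one can construct, in time $m^{O(1)}$, linear codes $C\subseteq D\subseteq\mathbb F^m$ such that:

- $C$ contains the all-ones word and $\dim C\ge\xi m/8$;
- $D$ has relative distance at least $1-\xi$;
- $D$ contains every coordinatewise product of four words of $C$.

To obtain this form, use the Garcia–Stichtenoth tower over $\mathbb F_{q^2}$, where $q$ is a power of two with $q-1\ge8/\xi$. Its genus is at most $m/(q-1)$. Take the one-point codes with pole orders at most $\lfloor\xi m/4\rfloor$ and $4\lfloor\xi m/4\rfloor$.

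**Theorem C.3 (Routing; see [ACG94]).** Every permutation of $[m]^t$ is a product of $2t-1$ permutations, each of which changes only one fixed coordinate. Every permutation of $[m]$ is a product of $m$ rounds of disjoint adjacent transpositions. Both factorizations can be found in polynomial time.

**Theorem C.4 (Isolation; [VV86, IKOS08]).** A randomized polynomial-time algorithm maps a 3CNF with $s$ clauses to one with $O(s)$ clauses. Unsatisfiable formulas remain unsatisfiable. A satisfiable formula becomes uniquely satisfiable with probability $\Omega(1/s)$.

This is the Valiant–Vazirani reduction with the pairwise independent hash functions of [IKOS08], which have linear-size circuits. Introducing one variable per gate preserves the number of solutions.

### C.2 Our results

Fix $k\ge2$. From now on, constants depend only on $k$. Convolutions pad the input with the value $-1$.

**Theorem C.5 (Formal statement of Theorem 3.3).** There are constants $c_0,\epsilon_0>0$ and a network $h^\star$ consisting of a convolution of side 3, a ReLU, and a convolution of side 1. Its weights and biases are fixed and shared, it is 1-Lipschitz for every $N$, and its input channels are divided into *program* and *data* channels.

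From a 3CNF $\phi$ with $s$ clauses one can compute, in polynomial time, a side $N=O(s^{1/(k-1)})$, a setting $\omega$ of the program channels, and a target $z$. If $\phi$ is uniquely satisfiable, the following hold.

- **Completeness.** $z=h^\star(u)$ for some $u\in\mathcal X$ with program $\omega$.
- **Soundness.** The solution of $\phi$ can be computed in polynomial time from any $\hat x$ with $\|\hat x-u\|\le\epsilon_0\sqrt d$.
- **Separability.** $\delta_{h^\star}(x)\ge c_0N^{-1/2}$ for every $x\in\mathcal X$ with program $\omega$.

Substituting $\omega$ into $h^\star$ gives a network on the data channels with shared kernels and position-dependent biases. By the last item, that network is $c_0N^{-1/2}$-separating on its whole domain.

**Corollary C.6 (Formal statement of Corollary 3.5).** Let $f$ be nondecreasing and time-constructible. Suppose a randomized algorithm does one of the following.

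1. It finds $\epsilon_0$-approximate solutions for $h^\star$ in time $f(\delta^{-2(k-1)})d^{O(1)}$ whenever $\delta_{h^\star}(u)\ge\delta$.
2. It does so, in the same time, for all $\delta$-separating networks obtained from $h^\star$ by fixing the program.
3. It finds $\epsilon$-approximations of value for $h^\star$ in time $f(\epsilon^{-2(k-1)})d^{O(1)}$.

Then 3SAT with $s$ clauses can be decided in randomized time $f(O(s))s^{O(1)}$. In particular, Hypothesis 3.4 excludes $f(s)=2^{O(s^{1-\alpha})}$ for every $\alpha>0$.

*Proof.* Apply Theorems C.4 and C.5. Run the algorithm with $\delta=c_0N^{-1/2}$, or with $\epsilon=\epsilon_0c_0N^{-1/2}$ in case 3, and stop it at its time bound. The argument of $f$ is $O(N^{k-1})=O(s)$. In case 3, separability makes the answer an $\epsilon_0$-approximate solution. Accept only if the extracted assignment satisfies the formula, and repeat $O(s)$ times. ∎

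We prove Theorem C.5 in three stages. We encode solutions as proofs that can be checked plane by plane, draw the checks on a grid, and turn the grid into a network.

### C.3 Proofs that are checked on planes

Put $t=14(k-1)$.

**Lemma C.7.** There are constants $A\ge1$ and $\mu>0$ and a finite vector space $\Sigma$ of characteristic two such that the following holds with $\gamma=1/(4t^2A)$.

From $\phi$ one can compute in polynomial time an integer $m$ with $m^t=O(s)$, a linear code $L\subseteq\Sigma^{[m]^t}$, and for each plane $B$ a circuit recognizing a set $R_B\subseteq L_B$. Here $L_B$ is the restriction of $L$ to $B$. The circuit has at most $m^6$ inputs and gates, and each gate is a map $\Sigma^2\to\Sigma$. Call $\Pi\in L$ *valid* if $\Pi_B\in R_B$ for all $B$. Then:

(a) Nonzero words of $L$ have relative weight at least $1-\gamma/2$, and $\Delta(X,L)\le A\,\mathbb E_B\Delta(X_B,L_B)$ for all $X$.

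(b) Valid words correspond bijectively to solutions of $\phi$.

(c) If $\mathbb E_B\Delta(X_B,R_B)\le\gamma$, then $X$ is within distance $A\gamma$ of a valid word.

(d) From a word at distance less than $\mu^t$ from a valid word, the corresponding solution can be computed in polynomial time.

*Proof.* A word will consist of several $\mathbb F$-valued arrays, called *tracks*, whose number depends only on $t$. A symbol of $\Sigma$ lists the values of all tracks at one point. Let $A$ be the number of tracks times $\max\{1,A_0\}$. This fixes $\gamma$ before the field is chosen.

Apply Theorem C.2 with $\xi=\gamma/(2t)$, and put $\mu=\xi/8$. Let $I\subseteq[m]$ be an information set of $C$, so that restriction to $I$ is a bijection $C\to\mathbb F^I$. Take the least admissible $m$ that exceeds a sufficiently large constant and satisfies $|I|^t\ge5s$. Then $m^t=O(s)$.

Let $L$ consist of the words whose tracks all lie in $D^{\otimes t}$. Part (a) follows from $(1-\xi)^t\ge1-\gamma/2$ and Theorem C.1.

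*Equations on lines.* Give each occurrence of a variable in $\phi$ its own point of $I^t$, keeping the occurrences of each clause on one line in direction 1. Let $\pi$ cyclically permute the occurrences of each variable and fix the unused points. Factor $\pi=\pi_1\cdots\pi_g$ with $g=2t-1$ by Theorem C.3.

Take unknown arrays $w^0,\dots,w^{g-1}$ on $I^t$, and write $w^g=w^0$. Impose the following equations:

- $w^0(p)^2=w^0(p)$ at used points, and $w^0(p)=0$ at unused points;
- for each clause, the equation of degree at most three saying that $w^0$ satisfies it;
- $w^i(p)=w^{i-1}(\pi_i(p))$ for all $p$ and $1\le i\le g$.

The last equations force $w^0=w^0\circ\pi$ and determine the other arrays. So solutions of this system correspond bijectively to solutions of $\phi$.

Each equation involves a single line. For a direction $a$, write $(i,j)$ for the point with $a$-th coordinate $i$ and remaining coordinates $j$. After padding with trivial equations, the system has the form
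$$Q_{a,i,j}\big(w(I,j)\big)=0\qquad(a\in[t],\ i\in I,\ j\in I^{t-1}),$$
where $Q_{a,i,j}$ is a list of $g+2$ polynomials of degree at most three.

*Encoding.* Regard each coefficient of $Q_{a,i,j}$ as a function of $j\in I^{t-1}$, and extend it to a word of $C^{\otimes(t-1)}$. This defines $Q_{a,i,j}$ for all $j\in[m]^{t-1}$. If $W$ has $g$ tracks in $C^{\otimes t}$, then
$$\text{each component of } j\mapsto Q_{a,i,j}\big(W(I,j)\big)\text{ lies in }D^{\otimes(t-1)},\tag{4}$$
because on every line it is a sum of products of four words of $C$.

Let $E_a$ replace each line in direction $a$ by the word of $C$ that agrees with it on $I$. Our words consist of $W$, with $g$ tracks, and of $Z^a_b$ for $a\in[t]$ and $0\le b\le t$, with $g+2$ tracks each. For all $a,b\in[t]$, $i\in I$ and $j\in[m]^{t-1}$, we require
$$E_aW=W,\qquad E_aZ_0^a=Z_0^a,\qquad Z_b^a=E_bZ_{b-1}^a,\qquad Z_t^a=0,\tag{5}$$
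$$Z_0^a(i,j)=Q_{a,i,j}\big(W(I,j)\big).\tag{6}$$
Each of these splits into conditions on single lines, where we check $Z_t^a=0$ on lines in direction $t$. Let $R_B$ consist of the words of $L_B$ that satisfy the conditions on all lines of $B$. A plane carries $O(m^2)$ equations with $O(m^3)$ monomials each. So $O(m^5)\le m^6$ gates suffice.

*Proof of (b).* The first condition in (5) says that $W$ is the $C^{\otimes t}$-encoding of $w=W|_{I^t}$. The next two, together with (6), determine every $Z_b^a$ from $W$. By (4), the resulting word lies in $L$. Finally, $Z_t^a$ is the $C^{\otimes t}$-encoding of $Z_0^a|_{I^t}$. It vanishes for all $a$ exactly when $w$ solves the system.

*Proof of (c).* By (a), some $\Pi\in L$ has $\Delta(X,\Pi)\le A\gamma$. Hence $\mathbb E_B\Delta(\Pi_B,R_B)\le2A\gamma$. Distinct words of $L_B$ are at distance at least $1/2$, so $\Pi_B\notin R_B$ for at most a $4A\gamma$ fraction of the planes. In each of the $\binom t2$ families of parallel planes, this fraction is less than $1/2$. Thus in every direction more than half of the lines satisfy their conditions.

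Consider one scalar condition of (5) in a fixed direction. The difference between its two sides, as a function of the line, belongs to $D^{\otimes(t-1)}$. It vanishes on more than half of the lines, so it vanishes identically. This proves (5), and so the tracks of $W$ lie in $C^{\otimes t}$. By (4), the same argument now proves (6). Hence $\Pi$ is valid.

*Proof of (d).* We recall the Berlekamp–Welch argument. Let $y=v+e$ with $v\in C$ and $e$ of weight less than $\mu m\le\dim C$. Some nonzero $\chi\in C$ vanishes on the support of $e$. So linear algebra finds a nonzero $\chi\in C$ with $\chi y\in D$. For any such $\chi$, the word $\chi e\in D$ has weight less than $m/2$ and is therefore zero. Thus $y=v$ on the support of $\chi$, which has more than $\xi m$ points and determines $v$.

Now suppose a word of $C^{\otimes t}$ has an error fraction below $\mu^t$. Decoding all lines in one direction fails on less than a $\mu^{t-1}$ fraction of them. Recursing on the transverse hyperplanes recovers the word. Apply this to the track that encodes $w^0$. ∎

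### C.4 Drawing the checks on a grid

Put $M=m^2$ and $n=m^t=(M^7)^{k-1}$. Each pixel has five *registers* with values in $\Sigma$. Its *window* is the cube of side 3 centered at it.

A register is either free or has a *rule*, which prescribes its value as a function of at most two registers in the window. It may also have a *test*, which requires the value zero. The rules and tests of a pixel form its *instruction*, and the number of possible instructions is a constant. Unused registers have the constant rule zero. A *slice* is the set of pixels with a given last coordinate.

**Wires.** The first slice has $n$ free registers, indexed by $[m]^t$, and no other register is free. Each of them starts a *wire*, a chain of copying registers with one in every slice. In every slice the wires occupy the cube $[M^7]^{k-1}$, one per pixel.

We treat the $\binom t2$ families of parallel planes one after another. For each family, we first use $(2k-3)M^7$ slices and Theorem C.3 to bring the $M$ wires of each plane to consecutive positions in direction 1. The wires then run straight for $M^6$ slices.

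**Checkers.** In this straight part, each plane $B$ receives $M$ *checkers*, one for each $i\in B$. A checker is a square of side $M^3$ in directions 1 and $k$, whose first $M$ columns follow the wires of $B$. It reads those wires in its first row, evaluates the circuit for $R_B$, and tests that the circuit accepts.

Three registers per pixel suffice for this. Number the circuit's inputs and gates in topological order, inputs first. Column $j$ carries value $j$ downward, and row $j$ carries the two operands of gate $j$ to column $j$.

A fourth register holds a *watermark*. Checker $(B,i)$ copies the value of wire $i$ from its first row to every one of its pixels, along a spanning tree. The fifth register is reserved for wires.

The checkers can be made pairwise disjoint. Along each line in direction 1, number the planes consecutively. Planes congruent modulo $M^2$ are at least $M^3$ positions apart, so they can share a band of $M^4$ slices in which each stacks its $M$ checkers. The $M^2$ bands use $M^6$ slices.

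Let $N$ be the total number of slices. Then $2M^7\le N=O(M^7)$, so the construction fits in $[N]^k$ and $N^{k-1}=\Theta(n)=O(s)$. The rules are acyclic, and a valid word on the free registers extends to an assignment that obeys every instruction.

For two assignments $y,y'$, call a pixel *clean* if they agree on its window or both obey its instruction. Otherwise call it *dirty*.

**Lemma C.8.** Suppose $\phi$ is uniquely satisfiable. If $y,y'$ have $\tau$ dirty pixels, then they differ in $O(N\tau)$ registers.

*Proof.* A register with a rule at a clean pixel has two properties.

1. If $y,y'$ agree on the arguments of the rule, they agree on the register.
2. If they disagree on an argument, both obey the whole instruction of the pixel.

Call a wire or checker *damaged* if it contains a dirty pixel. Let $X,X'$ be the values of the free registers and let $e=X-X'$. Along an undamaged wire $i$, the difference $y-y'$ always equals $e_i$. If moreover $e_i\ne0$, the two values always equal $X_i$ and $X'_i$.

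Let $\tau_B$ count the damaged wires and damaged checkers of $B$. We claim that
$$\Delta(e_B,L_B)\le\frac{\tau_B}M,\qquad\Delta(X_B,R_B)\le\frac{\tau_B}M+1-\Delta(X_B,X'_B),\tag{7}$$
and that the second bound also holds for $X'_B$.

If $e_B$ has at most $\tau_B$ nonzero entries, these bounds are immediate. Otherwise there is an $i\in B$ with $e_i\ne0$ such that wire $i$ and checker $(B,i)$ are both undamaged. By property 2, the two watermarks differ throughout this checker, and both assignments obey all its instructions. So the words $Y,Y'$ that it reads both lie in $R_B\subseteq L_B$. The word $Y-Y'\in L_B$ agrees with $e_B$ on undamaged wires. Also, $Y$ and $Y'$ agree with $X_B$ and $X'_B$ on undamaged wires where $e\ne0$. This proves the claim.

Put $\theta=\mathbb E_B\tau_B/M$. Each pixel lies on at most one wire and in at most one checker, so $\sum_B\tau_B\le(\binom t2+1)\tau$. There are $\binom t2n/M$ planes, hence $\theta\le2\tau/n$. We next show that
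$$\Delta(X,X')\le4A\theta/\gamma.\tag{8}$$

We may assume $\theta<\gamma/(4A)$. By (7) and Lemma C.7(a), $e$ is within distance $A\theta$ of a word of $L$. If that word is zero, (8) holds. If it is nonzero, then $1-\Delta(X,X')\le\gamma/2+A\theta$, and averaging (7) gives
$$\mathbb E_B\Delta(X_B,R_B)\le\theta+\gamma/2+A\theta\le\gamma.$$
The same holds for $X'$. By Lemma C.7(b) and (c), both words are within $A\gamma$ of the unique valid word. Then $1-\gamma\le\Delta(X,X')\le2A\gamma$, which is false for our choice of $\gamma$. This proves (8), so $e$ has $O(\tau)$ nonzero entries.

Call wire $i$ *affected* if it is damaged or $e_i\ne0$. There are $O(\tau)$ affected wires. By property 1, the assignments can differ only on affected wires, in checkers that are damaged or read an affected wire, and at dirty pixels. A wire has $N$ registers and is read by $O(M)$ checkers, each with $O(M^6)$ registers. Since $M^7\le N$, the total is $O(N\tau)$. ∎

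### C.5 The network

*Proof of Theorem C.5.* Encode the instruction of a pixel by signs $\pm1$ in the program channels, and its registers by signs in the data channels. Since $|\Sigma|$ is a power of two, every sign pattern on the data channels is an assignment. Let $\omega$ encode the instructions of Section C.4.

A window has $b=3^kc$ coordinates. Let $K\subseteq\{\pm1\}^b$ be the set of windows whose data obey the instruction encoded at their center. This set does not depend on $\phi$.

Let $\psi:[-1,1]\to\mathbb R^2$ go once, at unit speed, around the boundary of a square of side $1/2$. It is piecewise linear, $\psi(-1)=\psi(1)$, and
$$\|\psi(a)-\psi(a')\|\ge\tfrac12\min\{|a-a'|,\,2-|a-a'|\}.\tag{9}$$
Let $\sigma$ be the ReLU. For $v\in K$ and $w\in[-1,1]^b$, put
$$\beta_v(w)=\sigma(\langle v,w\rangle-b+1)=\sigma(1-\|w-v\|_1).$$
At most one $\beta_v(w)$ is nonzero, since distinct sign vectors are at $\ell_1$-distance at least 2. Define
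$$F(w)=\Big(\psi(w_1),\dots,\psi(w_b);\ \ w-\sum_{v\in K}\beta_v(w)\,v;\ \ \text{the program channels at the center of }w\Big).$$
This is a fixed ReLU network with one hidden layer. Let $H$ apply $F$ to every window. Each input coordinate lies in at most $3^k$ windows, so the Lipschitz constant of $H$ is at most an integer $\Lambda$ independent of $N$. Set $h^\star=H/\Lambda$ and
$$z_p=\Lambda^{-1}\big(\psi(1),\dots,\psi(1);\ 0;\ \omega_p\big).$$

*Completeness.* Let $u$ have program $\omega$, with data encoding the assignment that extends the valid word. Every window of $u$ lies in $K$, so $h^\star(u)=z$.

*Soundness.* At most $\epsilon_0^2cN^k$ coordinates of $\hat x$ have the wrong sign. Some slice therefore has at most $\epsilon_0^2cN^{k-1}$ wrong signs. Since $N^{k-1}=O(n)$, this is less than $\mu^tn$ for a small constant $\epsilon_0$. Read the wires in each slice, apply Lemma C.7(d), and keep an answer that satisfies $\phi$.

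*Separability.* Let $x$ have program $\omega$, and let $x'\in\mathcal X$ be arbitrary. We round the two inputs jointly. Set $y_j=\operatorname{sign}(x_j)$, with $\operatorname{sign}(0)=1$, and
$$y'_j=\begin{cases}-y_j&\text{if }|x_j-x'_j|>1,\\ y_j&\text{otherwise.}\end{cases}$$
We claim that a pixel $p$ is clean for the data of $y,y'$ whenever $\|H_p(x)-H_p(x')\|\le1/8$.

Let $w,w'$ be the windows of $x,x'$ at such a pixel. If $y,y'$ agree on this window, there is nothing to prove. Otherwise $|w_j-w'_j|>1$ for some $j$, and (9) gives $|w_j-w'_j|\ge7/4$. The second block of $F$ then gives
$$\sum_{v\in K}\beta_v(w)+\sum_{v\in K}\beta_v(w')\ge\tfrac74-\tfrac18=\tfrac{13}8.$$
Each sum is at most 1, so each is at least $5/8$. Hence there are $v,v'\in K$ with $\|w-v\|_1\le3/8$ and $\|w'-v'\|_1\le3/8$.

It follows that $\operatorname{sign}(w)=v$, and that $|w_i-w'_i|>1$ exactly when $v_i\ne v'_i$. So the windows of $y,y'$ are $v,v'$. By the third block of $F$, both have instruction $\omega_p$ at the center. As $v,v'\in K$, both obey it. This proves the claim.

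There are therefore at most $64\|H(x)-H(x')\|^2$ dirty pixels. We now bound $\|x-x'\|^2$ in three parts.

- Program coordinates contribute at most $\|H(x)-H(x')\|^2$, by the third block of $F$.
- Data coordinates with $|x_j-x'_j|\le1$ contribute at most $4\|H(x)-H(x')\|^2$, by (9).
- The other data coordinates are those where $y_j\ne y'_j$. Each contributes at most 4, and by Lemma C.8 there are $O(N)\|H(x)-H(x')\|^2$ of them.

Adding these gives $\|x-x'\|^2\le O(N)\,\|h^\star(x)-h^\star(x')\|^2$, as required. ∎
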